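# Nearly Minimax On-line Learning of Every Class of Matrices from a Single Density Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning against a given class of symmetric $d\times d$ matrices, with instances bounded in spectral norm. The matrix exponentiated gradient (MEG) update receives knowledge of the class through one density matrix, its start matrix. We ask whether one density matrix can carry all that is useful to know about an arbitrary class, and we show that it very nearly can. We give a closed-form update which, for *every* class and horizon, attains the minimax regret up to a factor $O(\sqrt{\log\log d})$ once its density matrix, center and radius are suitably chosen. Our regret bound can exceed the minimax regret by this factor. It is never worse than the von Neumann bound of MEG by more than a constant factor, and for a natural class of pure states it is better by a factor $\sqrt{\log d}$. The analysis rests on a duality between the best density matrix and the rate of the law of large numbers on the class. As a consequence, learning any class of quantum states from adversarial measurements is at most $O(\log\log d)$ times as costly, in excess loss per example, as learning it from independent examples.

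## 1. Introduction

A learner usually knows something about its target. A kernel matrix may be close to a known one, a quantum state may come from a particular device, and a vector may encode a path in a graph. Such knowledge defines a class $\mathcal K$ of comparators, and one would like the best algorithm for that class. Tsuda et al. (2005) introduced the MEG update for *density matrices*, that is, positive semi-definite matrices of trace one. Their loss bound against a comparator $U$ depends on the von Neumann divergence $\Delta(U,W)$ from the start matrix $W$. Knowledge of $\mathcal K$ therefore enters through the choice of $W$. How much is lost by compressing a whole class into one matrix?

Later work gives upper bounds of the same kind. Aaronson et al. (2018) applied MEG to learning quantum states. Arunachalam et al. (2021) bounded the on-line complexity of a class of states by its Holevo information, and Gong et al. (2025) obtained regret $O(\sqrt{T\Delta(U,I/d)})$ in $T$ trials without tuning. These results do not determine the optimal regret of a general class. General theory does determine it, but implicitly, through a supremum over all martingales (Rakhlin et al., 2015). Srebro et al. (2011) showed that some mirror descent algorithm is always nearly optimal, with a regularizer defined by such a supremum. Gatmiry et al. (2024) compute a regularizer that is optimal up to a constant, in time exponential in the dimension.

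In this paper we introduce the *weighted Schatten* (WS) update. It multiplies the cumulative gradient *on one side* by $W^{1/p}$, for about $\log\log d$ values of $p$, and follows the gradient of a soft maximum of the resulting Schatten $p$-norms. To describe its performance, let $\delta_r(\pi)$ be the expected trace-norm error of the average of $2^r$ independent samples from a distribution $\pi$ on $\mathcal K$. We prove that the minimax regret $R_T$ of every class satisfies

$$
\frac17\sup_\pi\Big(\sum_{r<T}\delta_r(\pi)^2\Big)^{1/2}\le\frac{R_T}{\sqrt T}\le C\sup_\pi\sum_{r<T}\frac{\delta_r(\pi)}{\sqrt{r+1}},
$$

and that WS attains the upper bound. The two sides differ by at most a factor $O(\sqrt{\log\log d})$. For states of $n$ qubits this is $O(\sqrt{\log n})$, whereas von Neumann bounds can be off by $\sqrt n$. To our knowledge the result is new even for diagonal matrices, where it covers all on-line linear optimization with coordinate-wise bounded losses, including the combinatorial problems of Koolen et al. (2010).

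Several ideas come from earlier work. The update builds on the $p$-norm algorithms (Grove et al., 2001; Kakade et al., 2012) and on the weighted norms of Kosaki (1984). That a single state can control an operator on a $C^*$-algebra is the theme of Pisier (1986) and Jarchow (1986), whose theorems are the closest mathematical relatives of ours; see also Junge and Parcet (2008). Here we need one state that works on all scales at once, with the right cost on each scale, much as a majorizing measure does for a Gaussian process (Talagrand, 1987). The error $\delta_r$ appears in information theory in the covering lemma of Ahlswede and Winter (2002).

## 2. Preliminaries

This section fixes notation and introduces the two descriptions of a class that we will later prove equivalent. The letter $C$ denotes universal constants, which may differ between occurrences.

### 2.1 Matrix Basics

Matrices are real and of order $d\ge2$. The Schatten norm $\|A\|_p$ is the $p$-norm of the singular values, $\|A\|$ is the spectral norm, and $\mathrm{sym}(A)=(A+A^\top)/2$. Scalar functions act on symmetric matrices through the eigenvalues. In particular, with $\mathrm{sign}(0)=0$, we have $\mathrm{tr}(Z\,\mathrm{sign}(Z))=\|Z\|_1$. The von Neumann divergence between density matrices is $\Delta(U,W)=\mathrm{tr}(U\log U-U\log W)$.

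We need two known inequalities for $p\ge2$. The function $f(A)=\|A\|_p^2$ is smooth (Ball et al., 1994):

$$
f(A+A')\le f(A)+\mathrm{tr}(\nabla f(A)^\top A')+(p-1)\|A'\|_p^2. \tag{2.1}
$$

The inequality of Lieb and Thirring (1976) states that $\mathrm{tr}(BAB)^m\le\mathrm{tr}(B^mA^mB^m)$ for $A,B\succeq0$ and $m\ge1$. For symmetric $Y$ and $W\succeq0$ it gives

$$
\|YW^{1/p}\|_p^p\le\mathrm{tr}(W|Y|^p)\le\|Y\|^{p-2}\,\mathrm{tr}(WY^2). \tag{2.2}
$$

### 2.2 The Norm Defined by a Density Matrix

Put

$$
p_j=2^j,\qquad n_j=2^{p_j},\qquad J=\lceil\log_2\log_2(2d)\rceil .
$$

For a density matrix $W$ let $\bar W=(W+I/d)/2$. For symmetric $X$ and $T\in\{1,2,\dots,\infty\}$ define

$$
\|X\|_W=\max_{1\le j\le J}\frac{\|X\bar W^{1/p_j}\|_{p_j}}{\sqrt{p_j}},\qquad
\|X\|_{W,T}=\max\Big\{\|X\|_W,\frac{\|X\|}{\sqrt T}\Big\}.
$$

In the diagonal case $\|X\|_W$ is the sub-Gaussian norm under the distribution $\bar W$, up to constants. Since $\bar W\succeq I/(2d)$ and $(2d)^{1/p_J}\le2$,

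$$
\|X\|\le2\sqrt{p_J}\,\|X\|_W. \tag{2.3}
$$

The dual norm is $\|Z\|^*_{W,T}=\max\{\mathrm{tr}(ZX):\|X\|_{W,T}\le1\}$. We omit the index $T$ when $T=\infty$.

A sub-Gaussian variable is a sum of layers, of which the high ones have very small variance. The same holds for matrices that do not commute with $W$.

**Lemma 2.1** *Let $k$ be the largest $j\le J$ with $p_j\le T$. If $\|X\|_{W,T}\le1$, then*

$$
X=80\sum_{j=0}^k\sqrt{p_j}\,Y_j,
$$

*where the $Y_j$ are symmetric, $\|Y_j\|\le1$, and $\mathrm{tr}(WY_j^2)\le n_j^{-3}$ for $j\ge1$.*

Appendix A contains the proof.

### 2.3 Radius and Sampling Profile of a Class

A *class* is a compact set $\mathcal K$ of symmetric matrices with trace-norm diameter $D>0$. It need not be convex or have any symmetry. Its *radius* is

$$
\rho_T=\min_{U_0,\,W}\ \max_{U\in\mathcal K}\|U-U_0\|^*_{W,T}, \tag{2.4}
$$

where $U_0$ is symmetric and $W$ is a density matrix.

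Let $\pi$ be a finitely supported distribution on $\mathcal K$ with mean $\bar U$, and let $U_1,U_2,\dots$ be independent samples. The *sampling profile* of $\pi$ is

$$
\delta_r=\delta_r(\pi)=\mathbb E\Big\|2^{-r}\sum_{i=1}^{2^r}U_i-\bar U\Big\|_1,\qquad r=0,1,\dots
$$

It is non-increasing by the triangle inequality. Since $\|Z\|_2\le\|Z\|_1\le\sqrt d\|Z\|_2$, a variance computation gives

$$
\delta_r\le D\min\{1,\sqrt d\,2^{-r/2}\}. \tag{2.5}
$$

We summarize the profiles of a class by

$$
\Lambda_T=\sup_\pi\Big(\sum_{r<T}\delta_r^2\Big)^{1/2},\qquad
\Gamma_T=\sup_\pi\sum_{r<T}\frac{\delta_r}{\sqrt{r+1}}.
$$

Both are at least $D/2$, as the uniform distribution on two farthest points shows.

## 3. On-line Learning

In this section the center $U_0$, the density matrix $W$ and a radius $B>0$ are given. Their choice is the subject of Section 4.

### 3.1 Motivation of the Update

In trial $t$ the learner chooses a symmetric matrix $V_t$, receives a symmetric matrix $G_t$, and incurs the loss $\mathrm{tr}(V_tG_t)$. The *minimax regret* $R_T$ is the smallest bound on

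$$
\max_{U\in\mathcal K}\sum_{t=1}^T\mathrm{tr}\big((V_t-U)G_t\big)
$$

that a learner can guarantee when $\|G_t\|\le1$ for all $t$. Convex losses are handled by letting $G_t$ be the symmetrized gradient at $V_t$.

If $\|U-U_0\|_W^*\le B$, then $U$ gains at most $B\|\sum_tG_t\|_W$ over $U_0$. We therefore look for a smooth potential that dominates $\|\cdot\|_W$. Define

$$
\phi_j(M)=\Big(1+\frac{\|M\bar W^{1/p_j}\|_{p_j}^2}{p_j}\Big)^{1/2},\qquad
\Phi(M)=\max_a\sum_{j=1}^J\Big(a_j\phi_j(M)-\frac{a_j^2}2\Big),
$$

where $a$ ranges over probability vectors. The maximizer is the Euclidean projection of $\phi(M)=(\phi_j(M))_j$ onto the simplex. Taking $a$ to be a vertex gives the second of the inequalities

$$
\Phi(0)\le1,\qquad\Phi(M)\ge\max\{1,\|M\|_W\}-\tfrac12. \tag{3.1}
$$

The WS update is

$$
V_t=U_0+B\,\nabla\Phi(M_t),\qquad M_t=-\eta\sum_{s<t}G_s.
$$

It takes $J$ singular value decompositions per trial.

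**Algorithm 1** The weighted Schatten update

> Choose $U_0,W,B,\eta$ and set $M=0$. For $t=1,2,\dots$:
>
> 1. Compute $A_j=M\bar W^{1/p_j}$ and $\phi_j=\phi_j(M)$ for $j=1,\dots,J$.
> 2. Let $a$ be the Euclidean projection of $(\phi_j)_j$ onto the simplex.
> 3. With terms having $A_j=0$ omitted, predict with
> $$V_t=U_0+B\sum_j\frac{a_j\,\mathrm{sym}\big(A_j(A_j^\top A_j)^{p_j/2-1}\bar W^{1/p_j}\big)}{p_j\,\phi_j\,\|A_j\|_{p_j}^{p_j-2}}.$$
> 4. Receive $G_t$ and replace $M$ by $M-\eta G_t$.

### 3.2 Relative Loss Bounds

We first treat a single trial and then sum over the sequence. The soft maximum costs only a constant because the high levels move slowly.

**Lemma 3.1** *For all symmetric $M$ and $X$,*

$$
\Phi(M+X)\le\Phi(M)+\mathrm{tr}(\nabla\Phi(M)X)+\|X\|^2.
$$

**Proof** Let $h_j=\phi_j(M+X)-\phi_j(M)$. Since $\|X\bar W^{1/p}\|_p\le\|X\|$, we have $|h_j|\le\|X\|/\sqrt{p_j}$, and so $\sum_jh_j^2\le\|X\|^2$. By (2.1), concavity of the square root, and $\phi_j\ge1$,

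$$
h_j\le\mathrm{tr}(\nabla\phi_j(M)X)+\tfrac12\|X\|^2.
$$

As a function of the vector $\phi$, the potential has gradient $a$, which is a Euclidean projection and hence 1-Lipschitz. Thus $\Phi(M+X)-\Phi(M)\le\sum_ja_jh_j+\frac12\sum_jh_j^2$, and the claim follows. ■

**Lemma 3.2** *If $\|U-U_0\|_W^*\le B$, then for every sequence and every $\eta>0$,*

$$
\sum_{t=1}^T\mathrm{tr}\big((V_t-U)G_t\big)\le\frac{3B}{2\eta}+B\eta\sum_{t=1}^T\|G_t\|^2. \tag{3.2}
$$

*If $\|G_t\|\le1$ and $\eta=1/\sqrt T$, it suffices that $\|U-U_0\|_{W,T}^*\le B$. Hence WS with the parameters of (2.4) has regret at most $\frac52\rho_T\sqrt T$.*

**Proof** Write $M=M_{T+1}$. Summing Lemma 3.1 gives

$$
\eta\sum_t\mathrm{tr}\big((V_t-U_0)G_t\big)\le B\Big(1-\Phi(M)+\eta^2\sum_t\|G_t\|^2\Big).
$$

By (3.1),

$$
\eta\sum_t\mathrm{tr}\big((U_0-U)G_t\big)=\mathrm{tr}\big((U-U_0)M\big)\le B\big(\Phi(M)+\tfrac12\big).
$$

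This also holds under the second hypothesis, because then $\|M\|\le\sqrt T$ and $\|M\|_{W,T}\le\max\{1,\|M\|_W\}$. Add the two inequalities. ■

Now consider the square loss. The learner sees a symmetric instance with $\|X_t\|\le1$, predicts $\hat y_t=\mathrm{tr}(V_tX_t)$, and receives a label $y_t\in\mathbb R$. Let $L_A$ and $L_U$ be the total square losses of the algorithm and of $U$.

**Corollary 3.3** *Let $0<c\le1$. Run WS with $G_t=(\hat y_t-y_t)X_t$ and $2B\eta=c/(1+c)$. If $\|U-U_0\|_W^*\le B$, then*

$$
L_A\le(1+c)L_U+24B^2/c.
$$

**Proof** Convexity and (3.2) give $L_A-L_U\le3B/\eta+2B\eta L_A$. Rearranging yields the additive term $6B^2(1+c)^2/c$. ■

### 3.3 Staying Positive Semi-definite

The parameter can be kept in the convex hull of $\mathcal K$ by the reduction of Cutkosky and Orabona (2018). Play a point $\tilde V_t$ of the hull that is nearest to $V_t$ in trace norm. Let $N_t$ be a subgradient at $V_t$ of the distance to the hull, so that $\|N_t\|\le1$, and give WS the matrix $\tilde G_t=(G_t+\|G_t\|N_t)/2$. For $U\in\mathcal K$ we have $\|\tilde V_t-V_t\|_1\le\mathrm{tr}((V_t-U)N_t)$. Therefore

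$$
\mathrm{tr}\big((\tilde V_t-U)G_t\big)\le2\,\mathrm{tr}\big((V_t-U)\tilde G_t\big),\qquad\|\tilde G_t\|\le\|G_t\|.
$$

So the bounds of Lemma 3.2 at most double. If $\mathcal K$ consists of density matrices, every $\tilde V_t$ is a density matrix.

## 4. The Best Density Matrix

We now show that the radius (2.4) is nearly a lower bound for all algorithms. The link between the two is the sampling profile.

### 4.1 One Distribution and One Scale

Suppose first that the comparator is drawn from a known distribution. Then the right center is its mean, and the right density matrix is its normalized mean absolute deviation.

**Lemma 4.1** *Let $U\sim\pi$ with $\delta_0>0$, and put $Z=U-\bar U$ and $W_\pi=\mathbb E|Z|/\delta_0$. Let $n=2^r$. Every symmetric matrix function $Y=Y(U)$ with $\|Y\|\le1$ satisfies*

$$
\mathbb E\,\mathrm{tr}(ZY)\le3\delta_r+\frac Dn+Dn^2\,\mathbb E\,\mathrm{tr}(W_\pi Y^2).
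$$

The proof, in Appendix B, regards $Y(U)$ as a test for $U$. If the tests are small under $W_\pi$, then the tests of $n$ independent samples hardly interfere. They can be merged into one bounded test that separates the sample average from the mean.

### 4.2 The Dual Problem

The matrix $W_\pi$ does not depend on the scale $r$. This allows a single minimax argument for all scales.

**Theorem 4.2** *For every class and every $T\le\infty$,*

$$
\Gamma_T/C\le\rho_T\le800\,\Gamma_T.
$$

**Proof** The left inequality is proved in Appendix C. For the right one, take $k$ from Lemma 2.1 and define

$$
H(Z,W)=\sum_{j=1}^k\sqrt{p_j}\max_{Y=Y^\top,\ \|Y\|\le1}\Big(\mathrm{tr}(ZY)-Dn_j^2\,\mathrm{tr}(WY^2)\Big).
$$

This function is continuous and jointly convex. Consider the convex program

$$
h=\min_{U_0\in\mathrm{conv}\,\mathcal K,\ W}\ \max_{U\in\mathcal K}H(U-U_0,W). \tag{4.1}
$$

We have $\sum_{j\ge1}\sqrt{p_j}/n_j\le\frac12$. Since the profile is non-increasing,

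$$
\sqrt{p_j}\,\delta_{p_j}\le2\sum_{p_j/2\le r<p_j}\frac{\delta_r}{\sqrt{r+1}}.
$$

Apply Lemma 4.1 with $n=n_j$ to the maximizers in the definition of $H$. For every $\pi$ this gives

$$
\mathbb E\,H(U-\bar U,W_\pi)\le\sum_{j=1}^k\sqrt{p_j}\Big(3\delta_{p_j}+\frac D{n_j}\Big)\le6\Gamma_T+\frac D2.
$$

If $\delta_0=0$, any density matrix serves as $W_\pi$. By the minimax theorem, for each finite subset of $\mathcal K$ some pair $(U_0,W)$ achieves the bound $6\Gamma_T+D/2$ at all points of that subset. The pairs form a compact set, so $h\le6\Gamma_T+D/2$.

Let $(U_0,W)$ solve (4.1), let $U\in\mathcal K$, and let $\|X\|_{W,T}\le1$. Decompose $X$ by Lemma 2.1. Since $\|U-U_0\|_1\le D$,

$$
\mathrm{tr}\big((U-U_0)X\big)\le80\Big(D+H(U-U_0,W)+D\sum_{j=1}^k\frac{\sqrt{p_j}}{n_j}\Big)\le80\Big(h+\frac{3D}2\Big).
$$

As $D\le2\Gamma_T$, this is at most $800\,\Gamma_T$. ■

The proof also provides the parameters: solve (4.1) and take $B=80(h+3D/2)$. When $\mathcal K$ is an explicit list of matrices, the program has polynomial size and $n_j\le(2d)^2$. Additive accuracy $D$ suffices, so the ellipsoid method finds suitable parameters in polynomial time. For a diagonal class every $W_\pi$ is diagonal, and $W$ may be taken diagonal.

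### 4.3 A Lower Bound for All Algorithms

The adversary draws candidates from $\pi$ and runs a knockout tournament among them.

**Theorem 4.3** *For every $\pi$ and every finite $T$ there is a random sequence $(X_t,\varepsilon_t)_{t\le T}$, in which $\|X_t\|\le1$ and $\varepsilon_t$ is a fair sign independent of $X_t$ and the past, such that*

$$
\mathbb E\max_{U\in\mathcal K}\sum_{t=1}^T\varepsilon_t\,\mathrm{tr}(UX_t)\ge\frac17\Big(T\sum_{r<T}\delta_r^2\Big)^{1/2}.
$$

The construction is in Appendix D. Against $G_t=-\varepsilon_tX_t$ every learner has expected loss zero, even a randomized one that sees $X_t$ first. Hence $R_T\ge\Lambda_T\sqrt T/7$.

### 4.4 Optimality of the Update

For the square loss, let $\beta(\mathcal K)$ be the infimum of the numbers $\beta>0$ with the following property: for each $c\in(0,1]$ some algorithm guarantees

$$
L_A\le(1+c)L_U+\beta/c
$$

on all sequences and for all $U\in\mathcal K$. For classes of density matrices, Lemma 3.2 of Tsuda et al. (2005) gives $\beta(\mathcal K)\le4\inf_W\max_{U\in\mathcal K}\Delta(U,W)$. Our main result follows.

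**Theorem 4.4** *For every class and every finite $T$, the WS update with the parameters of (2.4) has regret at most $\frac52\rho_T\sqrt T$, and*

$$
R_T\le\tfrac52\,\rho_T\sqrt T\le C\,R_T\sqrt{\min\Big\{J,\ \log\frac{eDT}{R_T}\Big\}}.
$$

*For the square loss, its constant $24\rho^2$ satisfies*

$$
\beta(\mathcal K)\le24\rho^2\le CJ\,\beta(\mathcal K).
$$

**Proof** The left inequalities are Lemma 3.2 and Corollary 3.3. For the right ones we compare $\Gamma_T$ with $\Lambda_T$. By (2.5),

$$
\sum_{r\ge p_J}\delta_r\le3D,\qquad\text{while}\qquad\sum_{r<p_J}\frac1{r+1}\le2J. \tag{4.2}
$$

The Cauchy–Schwarz inequality gives $\Gamma_T\le3D+\sqrt{2J}\,\Lambda_T\le8\sqrt J\,\Lambda_T$. Similarly, for $0<\epsilon\le1$ and $r_0=\lfloor\epsilon^2T\rfloor$,

$$
\sum_{r<r_0}\frac{\delta_r}{\sqrt{r+1}}\le2D\epsilon\sqrt T,\qquad\sum_{r_0\le r<T}\frac1{r+1}\le2\log\frac e\epsilon. \tag{4.3}
$$

With $\epsilon=R_T/(DT)$ we get $\Gamma_T\le2R_T/\sqrt T+\Lambda_T\sqrt{2\log(e/\epsilon)}$. Theorems 4.2 and 4.3 now give the first claim.

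Let $\beta$ have the stated property. Use the sequence of Theorem 4.3 with labels $y_t=a\varepsilon_t$. Write $S$ for the expectation in that theorem and $b=\max_{U\in\mathcal K}\|U\|_1$. Then

$$
\mathbb EL_A\ge Ta^2,\qquad\mathbb E\min_UL_U\le Ta^2-2aS+Tb^2.
$$

It follows that $2aS\le cTa^2+2Tb^2+\beta/c$. Take $c=\sqrt{\beta/T}/a$ and let $a\to\infty$ to obtain $S\le\sqrt{\beta T}$. Thus $\Lambda_\infty\le7\sqrt\beta$, and $\rho\le C\sqrt{J\beta}$. ■

The second term of the minimum does not involve the dimension. If any algorithm achieves average regret $\epsilon\le1$ on a class of density matrices, then WS achieves $O(\epsilon\sqrt{\log(e/\epsilon)})$.

### 4.5 Relation to Batch Learning

Suppose that $T$ examples $(X,y)$ with $\|X\|\le1$ are drawn independently from an unknown finitely supported distribution, and that the learner outputs an arbitrary predictor $\hat y(\cdot)$. Let $\mathcal E_T$ be the minimax value of the expected excess risk

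$$
\mathbb E|\hat y(X)-y|-\min_{U\in\mathcal K}\mathbb E|\mathrm{tr}(UX)-y|.
$$

For general function classes, such as thresholds, batch learning can be easy while on-line learning is impossible. Here the two are almost equally hard.

**Theorem 4.5** *For every class, every $\pi$ and every $r<T$, we have $\delta_r\le C\mathcal E_T\sqrt{T/(r+1)}$. Consequently,*

$$
\mathcal E_T\le\frac{R_T}T\le C\,\mathcal E_T\min\Big\{J,\ \log\frac{eD}{\mathcal E_T}\Big\}.
$$

See Appendix E for the proof. At slower polynomial rates no logarithm is lost. If $\mathcal E_T\le AT^{-\alpha}$ for all $T$, with $0<\alpha<\frac12$, then $\delta_r\le CA(r+1)^{-\alpha}$. By Theorem 4.2, WS then has regret at most $CAT^{1-\alpha}/(1-2\alpha)$.

## 5. Examples

We first compare the radius with the von Neumann divergence. Then we show that the factor $\sqrt J$ in Theorem 4.4 does occur.

### 5.1 Comparison with the Von Neumann Divergence

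To be generous to MEG, we allow shifts, rescalings and sums of several copies. For positive definite $W$ let $\mathcal B(W,h)$ be the set of density matrices with $\Delta(U,W)\le h$, and define

$$
\nu=\inf\Big\{\sum_k|b_k|\sqrt{h_k}\ :\ \mathcal K\subseteq U_0+\sum_kb_k\,\mathcal B(W_k,h_k)\Big\},
$$

where the sums are finite. Running one copy of MEG per term and adding the usual bounds gives the regret bound $\nu\sqrt{2T}$.

**Theorem 5.1**

*(a) For density matrices $U$ and $W\succ0$, we have $\|U-W\|_W^*\le C\sqrt{\Delta(U,W)}$. For every class, $\rho\le C\nu$.*

*(b) Let $\log d\ge8$ and $q=1/\log d$. The class $\mathcal K=\{xx^\top:\|x\|_2=1,\ x_1^2\ge1-q\}$ has $\rho\le C/\sqrt{\log d}$ and $\nu\ge1/C$.*

The proof is in Appendix F. The class in (b) consists of the pure states close to a known one. Their main variation is in the first row and column. The one-sided weight in $\|X\bar W^{1/2}\|_2$ measures this variation as a Euclidean vector, whereas the divergence charges an extra $\log d$ for it. Part (b) concerns the bounds obtainable from the divergence; we make no claim about the actual loss of every variant of MEG.

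### 5.2 The Remaining Factor

**Theorem 5.2** *For every $m\ge1$ there is a class of traceless diagonal matrices with $m\le J\le m+2$ such that, for all finite $T\ge2^m$,*

$$
\rho_T\ge m/C,\qquad\sqrt{mT}/C\le R_T\le C\sqrt{mT},\qquad\mathcal E_T\le C/\sqrt T.
$$

The construction is in Appendix G. Shrinking the class and adding $I/d$ turns it into a class of density matrices without changing any ratio. So the ratio $\rho_T\sqrt T/R_T$ has worst-case order exactly $\sqrt{\log\log d}$. The ratio $R_T/(T\mathcal E_T)$ between on-line and batch learning can be of this order as well.

## 6. Summary and Discussion

We showed that a center, a radius and one density matrix suffice to learn any class at nearly the minimax rate, provided that the density matrix is used as a one-sided weight. The same rate is determined, up to $O(\sqrt{\log\log d})$, by how quickly sample averages on the class converge in trace norm. The proofs carry over to Hermitian matrices when transposes are replaced by adjoints, and so they apply to arbitrary classes of quantum states.

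We have not optimized the constants, and three questions remain open. The first is to find an explicit formula for $R_T$ that is accurate up to a constant; by Theorem 5.2 the radius is not one. The second is the worst-case ratio between on-line and batch learning, which we have placed between $\sqrt{\log\log d}$ and $\log\log d$. The third is whether the density matrix can be learned on-line when the class is accessible only through an optimization oracle.

## Appendix A. Proof of Lemma 2.1

We first treat one exponent. Let $p\ge2$ and $\|X\bar W^{1/p}\|_p\le1$, and put $\epsilon=8^{1-p/2}$. We claim that there is a symmetric $X'$ with

$$
\|X'\|\le32,\qquad\|(X-X')\bar W^{1/2}\|_2\le2\epsilon. \tag{A.1}
$$

Take a singular value decomposition $X\bar W^{1/p}=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_i>0$. On the strip $0\le\mathrm{Re}\,z\le1$ consider the bounded analytic function

$$
F(z)=8^{1-pz/2}\Big(\sum_i\sigma_i^{pz/2}u_iv_i^\top\Big)\bar W^{-z/2}.
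$$

Then $F(2/p)=X$. On the left boundary line $\|F(z)\|\le8$, and on the right one $\|F(z)\bar W^{1/2}\|_2\le\epsilon$. The value $F(2/p)$ is the average of the boundary values under harmonic measure, which is a point mass if $p=2$. Splitting this average between the two lines and taking real parts gives

$$
X=A_0+A_1,\qquad\|A_0\|\le8,\qquad\|A_1\bar W^{1/2}\|_2\le\epsilon.
$$

The two parts need not be symmetric. Let $P$ be the spectral projection of $A_1^\top A_1$ for the interval $[0,64]$, and let $Q=I-P$. Then $\|PX\|=\|XP\|\le16$. The symmetric matrix

$$
X'=X-QXQ=XP+PXQ
$$

therefore has norm at most $32$. Moreover $64Q\preceq A_1^\top A_1$ and $QA_1^\top A_1Q\preceq A_1^\top A_1$. Hence

$$
\|QXQ\bar W^{1/2}\|_2\le8\|Q\bar W^{1/2}\|_2+\|A_1Q\bar W^{1/2}\|_2\le2\epsilon,
$$

which proves (A.1).

Now let $\|X\|_{W,T}\le1$. For $1\le j\le k$, applying (A.1) to $X/\sqrt{p_j}$ gives a symmetric $X^{(j)}$ with

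$$
\|X^{(j)}\|\le32\sqrt{p_j},\qquad\|(X-X^{(j)})\bar W^{1/2}\|_2\le16\sqrt{p_j}\,n_j^{-3/2}.
$$

Put $X^{(0)}=0$ and $X^{(k+1)}=X$. We have $\|X\|\le2\sqrt{p_k}$, by (2.3) if $k=J$ and because $T<2p_k$ otherwise. Define

$$
Y_j=\frac{X^{(j+1)}-X^{(j)}}{80\sqrt{p_j}}.
$$

Since $32(1+\sqrt2)<80$, we get $\|Y_j\|\le1$ for all $j$, and $\mathrm{tr}(\bar WY_j^2)\le n_j^{-3}/4$ for $j\ge1$. Finally, $W\preceq2\bar W$. ■

## Appendix B. Proof of Lemma 4.1

Let $U_1,\dots,U_n$ be independent samples and $\bar Z=\frac1n\sum_iU_i-\bar U$. For a symmetric matrix $N$ that is a permutation invariant function of the samples, put

$$
\hat N(U)=\mathbb E[N\mid U_1=U]-\mathbb EN.
$$

Then

$$
\mathbb E\hat N=0,\qquad\mathbb E\,\mathrm{tr}(Z\hat N)=\mathbb E\,\mathrm{tr}(\bar ZN),\qquad n\,\mathbb E\hat N^2\preceq\mathbb EN^2. \tag{B.1}
$$

The second relation follows from exchangeability. The third follows by expanding $\mathbb E(N-\sum_i\hat N(U_i))^2\succeq0$.

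**Step 1.** Let $\mathcal Y$ be the set of symmetric matrix functions $Y(U)$ with

$$
\mathbb EY=0,\qquad\|Y\|\le2,\qquad n\,\mathbb EY^2\preceq I.
$$

We show that the finite number $\mu=\sup_{Y\in\mathcal Y}\mathbb E\,\mathrm{tr}(ZY)$ is at most $3\delta_r$. We adapt the truncation argument that Haagerup and Musat (2007) used for the noncommutative Khintchine inequality.

Fix $Y\in\mathcal Y$, and write $Y_i=Y(U_i)$ and $S=\sum_iY_i$. Then $\hat S=Y$, $\mathbb ES^2\preceq I$, and $\mathbb E[S^2\mid U_1]\preceq5I$. Also

$$
\mathbb ES^4=n\,\mathbb EY^4+n(n-1)\,\mathbb E\big[Y_1^2Y_2^2+Y_1Y_2^2Y_1+Y_1Y_2Y_1Y_2\big]\preceq7I.
$$

Indeed, $n\mathbb EY^4\preceq4I$, and the first two terms in the bracket each have expectation at most $I/n^2$. The expectation of the third is at most that of the second, because $A^2+(A^\top)^2\preceq AA^\top+A^\top A$ for $A=Y_1Y_2$.

Write $S=S'+N$, where $S'$ is $S$ with its eigenvalues clipped to $[-\frac32,\frac32]$. Since $|x|-\frac32\le x^2/6$, we have $\pm N\preceq S^2/6$ and $N^2\preceq S^4/36$. Thus $\|\hat N\|\le(5+1)/6=1$ and $n\mathbb E\hat N^2\preceq\frac7{36}I$, which shows that $2\hat N\in\mathcal Y$. By (B.1),

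$$
\mathbb E\,\mathrm{tr}(ZY)=\mathbb E\,\mathrm{tr}(\bar ZS')+\mathbb E\,\mathrm{tr}(Z\hat N)\le\tfrac32\delta_r+\tfrac12\mu.
$$

Taking the supremum gives $\mu\le3\delta_r$.

**Step 2.** Now assume only $\|Y\|\le1$. Let $P$ be the spectral projection of $n\mathbb EY^2$ for $[0,1]$, and let $Q=I-P$, so that $Q\preceq n\mathbb EY^2$. Since $(PYP)^2\preceq PY^2P$, the function $PYP-\mathbb E[PYP]$ belongs to $\mathcal Y$. As $\mathbb EZ=0$, Step 1 gives $\mathbb E\,\mathrm{tr}(ZPYP)\le3\delta_r$.

The remainder is $Y-PYP=QY+PYQ$. It satisfies

$$
\mathrm{tr}\big(Z(Y-PYP)\big)\le2\|ZQ\|_1\le2\big(\|Z\|_1\,\mathrm{tr}(|Z|Q)\big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, the expectation of the right side is at most

$$
2\delta_0\sqrt{\mathrm{tr}(W_\pi Q)}\le2D\sqrt{n\,\mathbb E\,\mathrm{tr}(W_\pi Y^2)}\le\frac Dn+Dn^2\,\mathbb E\,\mathrm{tr}(W_\pi Y^2).\qquad■
$$

## Appendix C. The Lower Bound in Theorem 4.2

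Since $\rho_T\le\rho$, it suffices to treat finite $T$. Fix $\pi$ and an optimal pair $(U_0,W)$ in (2.4). Below, $j$ ranges over all integers $j\ge0$ with $p_j\le T$.

Apply (B.1) with $n=n_j/2$ and $N=\mathrm{sign}(\bar Z)$, and call the resulting function $Y_j=\hat N$. Then

$$
\|Y_j\|\le2,\qquad\mathbb EY_j^2\preceq\frac2{n_j}I,\qquad\mathbb E\,\mathrm{tr}\big((U-U_0)Y_j\big)=\delta_{p_j-1}.
$$

Put $X(U)=\sum_j\sqrt{p_j}\,Y_j(U)$. Grouping the terms with $p_j\le r+1<2p_j$ gives

$$
\sum_{r<T}\frac{\delta_r}{\sqrt{r+1}}\le\sum_j\sqrt{p_j}\,\delta_{p_j-1}=\mathbb E\,\mathrm{tr}\big((U-U_0)X\big)\le\rho_T\,\mathbb E\|X\|_{W,T}.
$$

A geometric sum shows $\|X\|\le7\sqrt T$. Let $\xi=1+\sum_j\sqrt{n_j}\,\mathrm{tr}(\bar WY_j^2)$, so that $\mathbb E\xi\le5$. By (2.2), $\|Y_j\bar W^{1/p}\|_p\le2\xi\,2^{-p_j/(2p)}$ for every $p\ge2$. Hence

$$
\|X\|_W\le2\xi\sum_{i\in\mathbb Z}2^{i/2}\,2^{-2^{i-1}}\le C\xi,
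$$

and $\mathbb E\|X\|_{W,T}\le C$. ■

## Appendix D. Proof of Theorem 4.3

Assume $\delta_0>0$. Let $h=\lceil T/2\rceil$ and $v=\sum_{r<h}\delta_r^2$, so that $v\ge\frac12\sum_{r<T}\delta_r^2$. For $r<h$ put

$$
T_r=1+\lfloor(T-h)\delta_r^2/v\rfloor.
$$

Then $\sum_rT_r\le T$ and $T_r\ge T\delta_r^2/(3v)$.

Draw $2^h$ independent candidates from $\pi$, and play stages $r=h-1,\dots,0$. Stage $r$ starts with $2n$ survivors, where $n=2^r$, paired in order as $(U_i,U_i')_{i\le n}$. It lasts $T_r$ trials. In each trial draw a uniform $s_t'\in\{\pm1\}^n$ and a fair sign $\varepsilon_t$, and put

$$
X_t=\mathrm{sign}\Big(\sum_is'_{t,i}(U_i-U_i')\Big),\qquad s_t=\varepsilon_ts_t'.
$$

Thus $\varepsilon_tX_t=\mathrm{sign}(\sum_is_{t,i}(U_i-U'_i))$. At the end of the stage let $\tau_i$ be the sign of $\sum_ts_{t,i}$, with ties broken by a fair coin. The winner of pair $i$ is $U_i$ if $\tau_i=1$ and $U_i'$ otherwise. Any trials left after the last stage have $X_t=0$.

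All signs are independent of the candidates, so the survivors at each stage are independent samples from $\pi$. Given everything up to the end of a stage, the final winner $U^*$ is uniform among the $n$ winners of that stage. These are

$$
\tfrac12(U_i+U_i')+\tfrac12\tau_i(U_i-U_i').
$$

The midpoints contribute nothing to the expected gain, because $\varepsilon_t$ is a fair sign. Let $\kappa=\mathbb E|\sum_ts_{t,i}|$, which is at least $\sqrt{T_r/2}$ by the Khintchine inequality. By symmetry, $\mathbb E[\tau_i\mid s_t]=s_{t,i}\,\kappa/T_r$. Summing over the trials of stage $r$ gives

$$
\mathbb E\sum_t\varepsilon_t\,\mathrm{tr}(U^*X_t)=\frac\kappa{2n}\,\mathbb E\Big\|\sum_is_i(U_i-U_i')\Big\|_1\ge\frac{\kappa\,\delta_r}2, \tag{D.1}
$$

where $s$ is a uniform sign vector. For the last step, remove the signs by symmetry and average over the $U_i'$ inside the norm. The total over all stages is at least

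$$
\frac12\sum_{r<h}\delta_r\sqrt{T_r/2}\ge\frac12\sqrt{Tv/6}\ge\frac17\Big(T\sum_{r<T}\delta_r^2\Big)^{1/2}.\qquad■
$$

## Appendix E. Proof of Theorem 4.5

We use labels $y=\mathrm{tr}(U_0X)+a\varepsilon$ with $\varepsilon=\pm1$. Write a prediction as $\mathrm{tr}(U_0X)+f$. Clipping $f$ to $[-a,a]$ cannot increase the loss, and for $|f|\le a$ the loss equals $a-\varepsilon f$.

**Two points.** Take $U_\pm\in\mathcal K$ at distance $D$, with midpoint $U_0$. Let $X=\mathrm{sign}(U_+-U_-)$ and $a=D/2$, and let $\varepsilon$ have mean $\pm\gamma$, where $\gamma=1/(2\sqrt T)$. The matching comparator has $\mathbb E\varepsilon f=\gamma a$. Let $\mathbb E_0$ denote expectation under fair signs, and let $\mathcal L_\pm$ be the likelihood ratios of the sample. Then

$$
\mathbb E_0(\mathcal L_\pm-1)^2=(1+\gamma^2)^T-1\le e^{1/4}-1.
$$

Averaged over the two cases, the learner has

$$
\mathbb E\varepsilon f=\tfrac\gamma2\,\mathbb E_0[(\mathcal L_+-\mathcal L_-)f]\le\gamma a\sqrt{e^{1/4}-1}.
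$$

Hence $D\le9\sqrt T\,\mathcal E_T$, which settles $r=0$.

**Many points.** Let $1\le r<T$, $n=2^r$, $U_0\in\mathcal K$ and $a=D$. By the last step of (D.1) and the triangle inequality, there are $U_1,\dots,U_n\in\mathcal K$ such that $Z_i=U_i-U_0$ satisfy

$$
\mathbb E_s\Big\|\sum_is_iZ_i\Big\|_1\ge n\delta_r/2.
$$

Under distribution $i$, draw a uniform $s\in\{\pm1\}^n$, put $X=\mathrm{sign}(\sum_ls_lZ_l)$, and give $\varepsilon$ the conditional mean $\gamma s_i$, where $\gamma^2=r/(4T)$. Averaged over $i$, the comparator $U_i$ has $\mathbb E\varepsilon f\ge\gamma\delta_r/2$.

We may reveal $s$ to the learner. Its predictor is then a function $f(s)$, and the coefficients $f_i=\mathbb E_s[s_if(s)]$ satisfy $\sum_if_i^2\le D^2$. The likelihood ratios satisfy $\mathbb E_0\mathcal L_i^2=(1+\gamma^2)^T$. Averaged over $i$, the learner therefore has

$$
\mathbb E\varepsilon f=\frac\gamma n\sum_i\mathbb E_0[\mathcal L_if_i]\le\frac{\gamma D(1+\gamma^2)^{T/2}}{\sqrt n}\le\gamma D\,2^{-r/4}.
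$$

Thus $\mathcal E_T\ge\gamma(\delta_r/2-D2^{-r/4})$, which gives $\sqrt r\,\delta_r\le4\sqrt T\mathcal E_T+3D\le31\sqrt T\mathcal E_T$. This proves the first assertion.

Inserting it into (4.2), and into (4.3) with $\epsilon=\mathcal E_T/D$, yields

$$
\Gamma_T\le C\sqrt T\,\mathcal E_T\min\{J,\log(eD/\mathcal E_T)\}.
$$

Lemma 3.2 and Theorem 4.2 give the upper bound on $R_T$. The inequality $\mathcal E_T\le R_T/T$ is the usual on-line to batch conversion, which averages the on-line predictors. ■

## Appendix F. Proof of Theorem 5.1

**Part (a).** Write $\Delta=\Delta(U,W)>0$ and $Z=U-W$. Let $\|Y\|\le1$ and $\theta>0$. The Gibbs variational principle and the Golden–Thompson inequality (Golden, 1965) give

$$
\theta\,\mathrm{tr}(UY)\le\Delta+\log\mathrm{tr}\,e^{\log W+\theta Y}\le\Delta+\log\mathrm{tr}(We^{\theta Y}).
$$

Since $e^{\theta Y}\preceq I+\theta Y+\theta^2e^\theta Y^2$,

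$$
\mathrm{tr}(ZY)\le\Delta/\theta+\theta e^\theta\,\mathrm{tr}(WY^2).
$$

Apply this to the layers $Y_j$ of a matrix with $\|X\|_W\le1$. They satisfy $\mathrm{tr}(WY_j^2)\le8^{1-p_j}$ for all $j\ge0$.

- If $\Delta\le1$, take $\theta=p_j\sqrt\Delta$. Then $\mathrm{tr}(ZY_j)\le\sqrt\Delta\,(1/p_j+8p_j(e/8)^{p_j})$.
- If $\Delta>1$, use $\mathrm{tr}(ZY_j)\le2$ when $p_j\le\Delta$. Otherwise take $\theta=p_j$, which gives $\mathrm{tr}(ZY_j)\le\Delta/p_j+8p_j(e/8)^{p_j}$.

In both cases $\sum_j\sqrt{p_j}\,\mathrm{tr}(ZY_j)\le C\sqrt\Delta$, which proves the first claim.

By Theorem 4.2, the ball $\mathcal B(W,h)$ therefore has $\Gamma_\infty\le C\sqrt h$. The quantity $\Gamma_\infty$ is monotone, translation invariant and absolutely homogeneous. It is also subadditive under sums of sets, by the triangle inequality for $\delta_r$. Hence $\rho\le800\,\Gamma_\infty\le C\nu$.

**Part (b).** Take $U_0=W=e_1e_1^\top$. If $\|X\|_W\le1$, then $\|Xe_1\|_2^2\le2\,\mathrm{tr}(\bar WX^2)\le4$. Write $x=x_1e_1+v$ with $v\perp e_1$ and $\|v\|_2^2\le q$. By (2.3),

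$$
x^\top Xx-X_{11}=-\|v\|_2^2X_{11}+2x_1v^\top Xe_1+v^\top Xv\le2q+4\sqrt q+2q\sqrt{p_J}.
$$

Hence $\rho\le C/\sqrt{\log d}$.

For the lower bound, let $U$ and $W\succ0$ be any density matrices. Put $Z=U-W$ and $A=W+sZ+\lambda I$. Taylor's formula and the integral formula for the derivative of the logarithm give, for all indices $a,b$,

$$
\Delta(U,W)=\int_0^1\!\!\int_0^\infty(1-s)\,\|A^{-1/2}ZA^{-1/2}\|_2^2\,d\lambda\,ds\ \ge\int_0^1\!\!\int_0^\infty\frac{(1-s)Z_{ab}^2}{A_{aa}A_{bb}}\,d\lambda\,ds. \tag{F.1}
$$

Since $A_{aa}\le1+\lambda$, we always have $Z_{1i}^2\le2\Delta$. For all but at most $\sqrt d$ indices $i$ we have $w=W_{ii}\le d^{-1/2}$. Fix such an index and let $u=U_{ii}$.

- If $u\le d^{-1/4}$, then $A_{ii}\le d^{-1/4}+\lambda$, and (F.1) gives $\Delta\ge Z_{1i}^2(\log d)/8$.
- If $u>d^{-1/4}$, then (F.1) with $a=b=i$ gives $\Delta\ge u\log(u/w)-u+w\ge u(\log d)/8$. Also $|Z_{1i}|\le\sqrt u+\sqrt w\le2\sqrt u$.

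In both cases $Z_{1i}^2\le32\Delta/\log d$.

For each $i\ge2$, the class contains two matrices whose $(1,i)$ entries are $\pm\sqrt{q(1-q)}$. Every cover in the definition of $\nu$ must therefore satisfy

$$
\sqrt{q(1-q)}\le\sum_k|b_k|\max_{U\in\mathcal B(W_k,h_k)}|(U-W_k)_{1i}|.
$$

Averaging over $i\ge2$ bounds the right side by

$$
\Big(\sqrt{32/\log d}+\frac{\sqrt{2d}}{d-1}\Big)\sum_k|b_k|\sqrt{h_k}.
$$

Since $q=1/\log d$, it follows that $\nu\ge1/C$. ■

## Appendix G. Proof of Theorem 5.2

We identify diagonal matrices with vectors. Let $N=n_m$, and let $h_1,\dots,h_N$ be distinct non-constant rows of the Sylvester–Hadamard matrix of order $2N$. Define

$$
u_\theta=\bigoplus_{j=1}^m\frac1{\sqrt{p_j}}\,e_{\theta\bmod n_j}\otimes\frac{h_\theta}{2N},\qquad\mathcal K=\{\pm u_\theta:1\le\theta\le N\},
$$

where the unit vector in block $j$ lies in $\mathbb R^{n_j}$. The dimension is between $N$ and $4N^2$, so $m\le J\le m+2$.

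**Lower bounds.** Let $\pi$ be uniform on $\mathcal K$, so its mean is zero. For $r<2^m$ choose $1\le j\le m$ with $r+1\le p_j\le2(r+1)$. Each of $2^r$ samples is alone in its residue class modulo $n_j$ with probability at least $1/e$. Hence

$$
\delta_r\ge\frac1{e\sqrt{p_j}}\ge\frac1{4\sqrt{r+1}}.
$$

Theorems 4.2 and 4.3 give $\rho_T\ge m/C$ and $R_T\ge\sqrt{mT}/C$.

**The loss vectors.** Regard the $2N$ elements of $\mathcal K$ as experts. A matrix of norm at most one assigns them a loss vector $\ell=\sum_j\ell^{(j)}/\sqrt{p_j}$. Here $\|\ell^{(j)}\|_\infty\le1$, and $\|\ell^{(j)}\|_2^2\le2n_j$ by orthogonality of the $h_\theta$. For any set $S$ of $i$ experts,

$$
\Big(\frac1i\sum_{a\in S}\ell_a^2\Big)^{1/2}\le\sum_j\frac{\min\{1,\sqrt{2n_j/i}\}}{\sqrt{p_j}}\le\frac C{\sqrt{\log(ei)}}. \tag{G.1}
$$

The last step follows by splitting the sum at $n_j=\sqrt i$. In particular, the $i$-th largest of the numbers $\ell_a^2$ is at most $C/\log(ei)$.

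**On-line upper bound.** On the simplex of expert weights use the regularizer

$$
F(w)=-\sum_a\int_0^{w_a}\log\log(e/x)\,dx.
$$

Its Hessian is diagonal with entries $1/(w_a\log(e/w_a))$. It is non-positive, and its minimum, at the uniform vector, is at least $-\log(2+\log2N)\ge-Cm$ by Jensen's inequality.

Order the experts by decreasing $|\ell_i|$. The inequality $w\log(e/w)\le2w\log i+i^{-2}$ and (G.1) give $\sum_iw_i\log(e/w_i)\,\ell_i^2\le C$. By the Cauchy–Schwarz inequality,

$$
(v^\top\ell)^2\le C\,v^\top\nabla^2F(w)\,v\qquad\text{for all }v.
$$

Thus $F$ is $1/C$-strongly convex in the norm $\max_\ell|v^\top\ell|$, where $\ell$ ranges over all vectors whose root mean square on every set of $i$ experts is at most the final bound in (G.1). All losses have dual norm at most one. Following the leader regularized by a $1/C$-strongly convex function of range $Cm$ then has regret at most $C\sqrt{mT}$ (Shalev-Shwartz, 2012, Theorem 2.11).

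**Batch upper bound.** Fix $T$ instances with loss vectors $\ell_t$, and order the experts by decreasing $v_i=\sum_t\ell_{t,i}^2$. By (G.1), $v_i\le C_0T/\log(ei)$ for a universal $C_0$. For independent fair signs, Hoeffding's inequality gives

$$
\Pr\Big(\max_i\sum_t\varepsilon_t\ell_{t,i}>x\sqrt{C_0T}\Big)\le\sum_i(ei)^{-x^2/2}.
$$

So the expected maximum is at most $C\sqrt T$. By symmetrization and contraction, empirical risk minimization has expected excess risk at most $C/\sqrt T$. ■
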